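# When Does the Empirical Proportional Hazard Premium Obey the Limit Theorems of Sample Means?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical PH-transform premiums and right tail deviations for identically distributed claims with finite premium and arbitrary dependence. Under an explicit condition on the tail of the claim distribution, the normalized empirical premiums of all weighted layers converge in distribution if and only if the sample means of their influence functions do, and the limits agree. The condition is exact: whenever it fails, some stationary ergodic sequence violates the equivalence. Without the tail condition, both estimators remain asymptotically normal for stationary claims whose influence function satisfies the Doukhan–Massart–Rio strong mixing condition.

**Keywords:** Insurance premium, Right tail deviation, Dependent claims, Asymptotic linearity, Empirical processes.

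## 1 Introduction and main results

Let $X\ge0$ be an insurance risk with distribution function (d.f.) $F$, put $S=1-F$, and fix $\alpha\in(0,1)$. The PH-transform premium of Wang [1] and the right tail deviation (Wang [2] for $\alpha=1/2$) are

$$H_\alpha(X)=\int_0^\infty S^\alpha(x)dx,\qquad D_\alpha(X)=H_\alpha(X)-EX.$$

Throughout, $H:=H_\alpha(X)$ is assumed positive and finite. Given claims $X_1,X_2,\dots$, each with d.f. $F$, let $S_n(x)=n^{-1}\sum_{i=1}^nI_{\{X_i>x\}}$. The empirical estimators are

$$H_{n,\alpha}(X)=\int_0^\infty S_n^\alpha(x)dx,\qquad D_{n,\alpha}(X)=H_{n,\alpha}(X)-\frac1n\sum_{i=1}^nX_i.$$

For independent claims, Cheng, Wang and Yang [3] proved that both are asymptotically normal at rate $\sqrt n$ if

$$\int_{(0,1)}(1-t)^{\alpha-\delta}dF^{\leftarrow}(t)<\infty\quad\text{for some }\delta\in(1/2,1),\tag{1.1}$$

where $F^\leftarrow$ is the quantile function; see also Jones and Zitikis [4]. The limiting variances are those of $Y$ and $Y-X$, where

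$$Y:=\alpha\int_0^XS^{\alpha-1}(x)dx$$

is the uncentered influence function. We define $Y_i$ from $X_i$ in the same way. For independent data, Mason and Shorack [5] showed that $0<\operatorname{Var}Y<\infty$ is the exact condition for root-$n$ asymptotic normality of L-statistics with regularly varying scores. The subject of this paper is therefore dependence.

Belomestny and Krätschmer [6] treated exponentially mixing data. The delta method of Beutner and Zähle [7] and Krätschmer, Schied and Zähle [8] allows any dependence and any normalization, but assumes that the empirical process converges in a weighted supremum norm. Under strong mixing this is verified in [8, Example 3.4] for continuous $F$ with enough moments and mixing coefficients $O(k^{-\theta})$, $\theta>1+\sqrt2$. Kaji [9] and Dedecker and Merlevède [10] study empirical processes in integral norms. For the expected shortfall, the linearization error is estimated directly in [11] and [12].

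We ask when limit theorems for sample means are enough on their own. Our first result imposes mixing but no regularity on $F$. For a strictly stationary sequence put $\gamma_0=1$ and

$$\gamma_k=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\},\quad k\ge1.$$

Let $Q(u)=\inf\{y\ge0:P(Y>y)\le u\}$. Normal laws are allowed to be degenerate.

**Theorem 1** If $\{X_i\}$ is strictly stationary and

$$\sum_{k=0}^\infty\int_0^{\gamma_k}Q^2(u)du<\infty,\tag{1.2}$$

then as $n\to\infty$,

$$\sqrt n[H_{n,\alpha}(X)-H_\alpha(X)]\xrightarrow{d}N\Big(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)\Big);\tag{1.3}$$

$$\sqrt n[D_{n,\alpha}(X)-D_\alpha(X)]\xrightarrow{d}N\Big(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0-X_0,Y_k-X_k)\Big).\tag{1.4}$$

Condition (1.2) is that of Doukhan, Massart and Rio [13] for the sample mean of the $Y_i$. Under independence it reads $EY^2<\infty$. By Minkowski's inequality, (1.1) gives $\|Y\|_2\le\alpha\int_{\{x\ge0:S(x)>0\}}S^{\alpha-1/2}dx<\infty$. So Theorem 1 contains the central limit theorem of [3].

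For the main result we drop independence, mixing and stationarity. Let $0<a_n\to\infty$ be any constants. For a bounded Borel function $h$ on $[0,\infty)$ define

$$T_n(h)=a_n\int_0^\infty h\,(S_n^\alpha-S^\alpha)dx,$$

$$L_n(h)=\frac{a_n}n\sum_{i=1}^n(Y_i^h-EY_i^h),\qquad Y_i^h=\alpha\int_0^{X_i}h\,S^{\alpha-1}dx.$$

The function $h$ weights the layers of the risk. If $0\le h\le1$, then $T_n(h)$ is the normalized error of the empirical premium for the contract paying $\int_0^Xh(x)dx$. With $h_0=S^{1-\alpha}/\alpha$ we have $Y_i^{h_0}=X_i$, so

$$a_n[H_{n,\alpha}(X)-H_\alpha(X)]=T_n(1),\qquad a_n[D_{n,\alpha}(X)-D_\alpha(X)]=T_n(1)-L_n(h_0).\tag{1.5}$$

The condition on $F$ is stated on the premium scale. Put

$$G(x)=\int_0^xS^\alpha(y)dy,\qquad Z=G(X),\qquad p_t(z)=P(Z\le z+t\mid Z>z)\quad(z<H,\ t>0).$$

The condition is

$$\kappa^*:=\sup_{t>0}\frac1t\int_0^Hp_t(z-t)\,p_t(z)\,dz<\infty.\tag{1.6}$$

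Lemma 4 shows that it concerns only the right tail. It holds for the Pareto, Burr, lognormal, Weibull, gamma, beta, Poisson and negative binomial laws whenever $H<\infty$. It also holds for every bounded risk with an atom at its upper endpoint.

**Theorem 2** Suppose (1.6) holds. Let $X_1,X_2,\dots$ have common d.f. $F$ and any joint distribution, and let $a_n\to\infty$. Then the following are equivalent:

(a) $L_n(h)$ converges in distribution for every bounded Borel $h$;

(b) $T_n(h)$ converges in distribution for every bounded Borel $h$.

When they hold,

$$\sup_{|h|\le1}|T_n(h)-L_n(h)|\xrightarrow{P}0.\tag{1.7}$$

In particular, the two sequences in (1.5) then have the same limit laws as $L_n(1)$ and $L_n(1-h_0)$, respectively.

The theorem assumes no tightness of the empirical process in a function space, and the limits need not be normal. The next result shows that its class of claim distributions cannot be enlarged.

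**Theorem 3** Suppose (1.6) fails. Then there are a strictly stationary ergodic sequence with marginal d.f. $F$ and constants $a_n\to\infty$ for which (a) holds, while both sequences in (1.5) tend to $-\infty$ in probability along a subsequence. If $EY^2<\infty$, one can take $a_n=\sqrt n$, with all limits in (a) centered normal.

Condition (1.6) can fail even when $X$ and $Y$ are bounded and (1.1) holds; see the example in Section 3. When it holds, known theorems for sums apply directly to the premium.

**Corollary of Theorem 2** Suppose (1.6) holds, $EY^2<\infty$, and $\{X_i\}$ is strictly stationary. Then (1.3) and (1.4) hold in each of the following cases.

(i) The $X_i$ are associated and $\sum_k\operatorname{Cov}(Y_0,Y_k)<\infty$.

(ii) $X_i=g(\dots,\varepsilon_{i-1},\varepsilon_i)$ with i.i.d. $\varepsilon_i$, and $\sum_{k\ge0}\|Y_k-Y_k^*\|_2<\infty$. Here $Y_k^*$ is obtained from $Y_k$ by replacing $\varepsilon_0$ with an independent copy.

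Section 2 introduces the remainder term and proves Theorem 1. Section 3 collects lemmas, Section 4 proves Theorem 2 and its corollary, and Section 5 proves Theorem 3.

## 2 Proof of Theorem 1

We begin with a representation valid under any dependence. Let $V(z)=P(Z>z)$, and let $V_n$ be the empirical survival function of the $Z_i=G(X_i)$. Both equal 1 for $z<0$ and 0 for $z\ge H$, and $V(z)>0$ for $z<H$. Put

$$r_n(z)=V_n(z)/V(z)\quad(z<H),\qquad r_n(z)=1\quad(z\ge H).$$

Since $Er_n(z)=1$, the function $r_n$ is a.s. integrable on $[0,H)$.

The map $G$ is an increasing homeomorphism of $\{x\ge0:S(x)>0\}$ onto $[0,H)$. We use it to regard $h$ as a function on $[0,H)$. From now on, integrals without limits are over $[0,H)$ with respect to $dz$. The substitution $z=G(x)$ gives, a.s.,

$$T_n(h)=a_n\int h\,(r_n^\alpha-1),\qquad L_n(h)=\alpha a_n\int h\,(r_n-1).\tag{2.1}$$

Let $\phi(r)=\alpha(r-1)-(r^\alpha-1)$ and $\psi(y)=|y|\wedge y^2$. For some $c_\alpha>0$,

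$$c_\alpha\psi(r-1)\le\phi(r)\le\psi(r-1),\qquad r\ge0.\tag{2.2}$$

This plays the part of inequality (4.2) in [3]. For $r\ge1$ the upper bound follows from $r^\alpha\ge1$ and Taylor's formula. For $r<1$ it follows from

$$\phi(r)=\sum_{k\ge2}\Big|\binom\alpha k\Big|(1-r)^k\le\phi(0)(1-r)^2.$$

The lower bound holds because $\phi(r)/\psi(r-1)$ is positive and continuous for $r\ne1$, with positive limits at $1$ and $\infty$.

By (2.1) and the nonnegativity of $\phi$,

$$R_n:=a_n\int\phi(r_n)=L_n(1)-T_n(1)=\sup_{|h|\le1}|T_n(h)-L_n(h)|.\tag{2.3}$$

Now assume (1.2) and take $a_n=\sqrt n$. The theorem of [13] concerns a centered, stationary, strongly mixing sequence $\{\xi_i\}$ satisfying (1.2) with $Q$ the upper quantile function of $|\xi_0|$. It states that $\sigma^2=\sum_kE\xi_0\xi_k$ converges absolutely and $n^{-1/2}\sum_{i\le n}\xi_i\to N(0,\sigma^2)$ in distribution. It applies to the centered versions of $Y_i$ and $Y_i-X_i$, because $0\le X_i\le Y_i/\alpha$ and $\int_0^sQ^2du\ge s(EY)^2$. By (1.5) and (2.3), it remains to show that $ER_n\to0$.

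Put $b(s)=s^{-2}\sum_{k\ge0}(\gamma_k\wedge s)$. As in [10], the covariance of $I_{\{Z_0>z\}}$ and $I_{\{Z_k>z\}}$ is at most $\gamma_k\wedge V(z)$ in absolute value. Hence $\operatorname{Var}r_n(z)\le2b(V(z))/n$. Also $E|r_n(z)-1|\le2$.

For $j\ge1$, let $b_j=b(2^{-j})$ and let $w_j$ be the length of $\{z\in[0,H):2^{-j}<V(z)\le2^{1-j}\}$. Since $sb(s)$ is nonincreasing, $b_{j+1}\ge2b_j$, and (2.2) yields

$$ER_n\le2\sqrt n\int\Big(1\wedge\frac{b(V)}n\Big)\le2\sum_{j\ge1}w_j\sqrt{b_j}\,\min\Big\{\sqrt{n/b_j},\sqrt{b_j/n}\Big\}.\tag{2.4}$$

With $U$ uniform on $(0,1)$, $Y$ has the law of $\alpha\int I_{\{U<V\}}/V$. Thus $Q(u)\ge\alpha2^{j-1}w_j$ for $u<2^{-j}$. By (1.2) and dominated convergence,

$$w_j^2b_j\le\frac4{\alpha^2}\sum_{k\ge0}\int_0^{\gamma_k\wedge2^{-j}}Q^2(u)du\to0\qquad(j\to\infty).$$

Each minimum in (2.4) tends to 0 as $n\to\infty$. The sum of these minima over $j$ is bounded uniformly in $n$, because $b_{j+1}\ge2b_j$. Therefore $ER_n\to0$, which proves Theorem 1.

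## 3 Some lemmas on random integrals and tail ratios

Write $\|\xi\|_0=E(|\xi|\wedge1)$. This quantity is subadditive and metrizes convergence in probability.

In Lemmas 1 and 2, $\Lambda_n(h)=\int h\,\xi_n$, where the $\xi_n$ are jointly measurable processes on $[0,H)$ with a.s. integrable paths. The tools used for these two lemmas are classical: random signs and the Paley–Zygmund inequality (see [14]), the Baire category proof of uniform boundedness, and a gliding hump as in the Schur and Vitali–Hahn–Saks theorems.

**Lemma 1** If $B\subset[0,H)$ is Borel and $\sum_{k=1}^m|h_k|\le I_B$, then for $y>0$,

$$P\Big\{\sum_{k=1}^m\Lambda_n^2(h_k)>4y^2\Big\}\le6\sup_{|h|\le I_B}P\{|\Lambda_n(h)|>y\}.$$

**Proof** Take independent symmetric signs $s_k$, independent of $\xi_n$. For real $x_k$ we have $E(\sum s_kx_k)^4\le3(\sum x_k^2)^2$. If $\sum x_k^2>4y^2$, the Paley–Zygmund inequality therefore gives $P\{|\sum s_kx_k|>y\}\ge3/16>1/6$. Apply this with $x_k=\Lambda_n(h_k)$, and use Fubini's theorem and $|\sum s_kh_k|\le I_B$. ∎

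**Lemma 2** If $\Lambda_n(h)$ converges in distribution for every bounded Borel $h$, then

$$\lim_{y\to\infty}\sup_n\sup_{|h|\le1}P\{|\Lambda_n(h)|>y\}=0;\tag{3.1}$$

$$\lim_{c\uparrow H}\limsup_{n\to\infty}m_n(c)=0,\quad\text{where }m_n(c):=\sup_{|h|\le I_{[c,H)}}\|\Lambda_n(h)\|_0.\tag{3.2}$$

**Proof** Fix $\varepsilon>0$. In the Banach space of bounded Borel functions, consider the sets

$$\Big\{h:\sup_nP\{|\Lambda_n(h)|>y\}\le\varepsilon\Big\},\qquad y=1,2,\dots.$$

They are closed by Fatou's lemma, and they cover the space by tightness. By Baire's theorem, one of them contains a closed ball with some center $g$ and radius $d>0$. For $|h|\le1$, writing $dh=(g+dh)-g$ gives $P\{|\Lambda_n(h)|>2y/d\}\le2\varepsilon$ for all $n$. This proves (3.1).

Suppose (3.2) fails. Then for some $\varepsilon>0$ we have $\limsup_nm_n(c)>6\varepsilon$ for every $c<H$. For fixed $n$, integrability of $\xi_n$ gives $m_n(c)\to0$ as $c\uparrow H$.

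Start with $c_1=0$ and $n_0=0$. Given $c_j$, choose $n_j>n_{j-1}$ and $g_j$ with $|g_j|\le I_{[c_j,H)}$ and $\|\Lambda_{n_j}(g_j)\|_0>6\varepsilon$. Then choose $c_{j+1}\in(c_j,H)$ with $m_{n_j}(c_{j+1})\le\varepsilon$. The functions $h_j=g_jI_{[c_j,c_{j+1})}$ have disjoint supports, and

$$\|\Lambda_{n_j}(h_j)\|_0>5\varepsilon.$$

Let $\lambda_j=\lim_n\|\Lambda_n(h_j)\|_0$. Given $\delta>0$, Lemma 1 and (3.1) provide $y$ such that $P\{\sum_{j\le m}\Lambda_n^2(h_j)>y^2\}\le\delta$ for all $m,n$. By the Cauchy–Schwarz inequality, $m^{-1}\sum_{j\le m}\lambda_j\le\delta+y/\sqrt m$. Hence $\liminf_j\lambda_j=0$.

We can therefore choose $j(1)<j(2)<\cdots$ such that

$$\lambda_{j(i)}<2^{-i}\varepsilon,\qquad\|\Lambda_{n_{j(i)}}(h_{j(l)})\|_0<2^{-l}\varepsilon\quad(l<i).$$

Put $h=\sum_{l\text{ even}}h_{j(l)}$, so that $|h|\le1$, and take $n=n_{j(i)}$. The terms with $l<i$ contribute at most $\varepsilon$ to $\|\Lambda_n(h)\|_0$. Those with $l>i$ together contribute at most $m_n(c_{j(i)+1})\le\varepsilon$. Thus $\|\Lambda_n(h)\|_0\le2\varepsilon$ for odd $i$, and $\|\Lambda_n(h)\|_0\ge3\varepsilon$ for even $i$. This contradicts the convergence in distribution of $\Lambda_n(h)$. ∎

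The next lemma explains the product in (1.6). Monotonicity bounds a deviation of $r_n(z)$ using one side of $z$, and unbiasedness bounds the same deviation using the other side.

**Lemma 3** Let $t>0$, $\theta\in\{\alpha,1\}$, and

$$\Delta_k=[kt,(k+1)t),\qquad\rho_k=\Big(\frac1t\int_{\Delta_k}r_n^\theta\,dz\Big)^{1/\theta},\qquad k\in\mathbb Z.$$

There is a jointly measurable process $\zeta\ge0$ such that for $z\in\Delta_k\cap[0,H)$,

$$\psi(r_n(z)-1)\le4(\rho_{k-1}-1)^2+4(\rho_{k+1}-1)^2+\zeta(z),\qquad E\zeta(z)\le16\,p_{2t}(z-2t)\,p_{2t}(z).$$

**Proof** Write $r=r_n(z)$, $p=p_{2t}(z)$, $q=p_{2t}(z-2t)$ and

$$\xi^+=\frac{V_n(z)-V_n(z+2t)}{V(z)},\qquad\xi^-=\frac{V_n(z-2t)-V_n(z)}{V(z)}.$$

Then $E\xi^+=p$ and $E(1\wedge\xi^-)\le1\wedge\frac q{1-q}\le2q$.

For $u\in\Delta_{k+1}\subset(z,z+2t)$, monotonicity of $V$ and $V_n$ gives $r-\xi^+\le r_n(u)$ and $(1-p)r_n(u)\le r$. These also hold if $u\ge H$, since then $p=1$ and $\xi^+=r$. For $u\in\Delta_{k-1}\subset(z-2t,z)$ we similarly have $(1-q)r\le r_n(u)\le r+\xi^-$. Taking power means,

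$$r-\xi^+\le\rho_{k+1},\qquad(1-p)\rho_{k+1}\le r,\qquad(1-q)r\le\rho_{k-1}\le r+\xi^-.\tag{3.3}$$

Let $d=|\rho_{k-1}-1|\vee|\rho_{k+1}-1|$. If $|r-1|\le2d$, then $\psi(r-1)\le4d^2$.

If $r-1>2d$, then (3.3) gives $r-1\le d+\xi^+$ and $r-1\le d+qr$. Hence $r-1\le2\xi^+$ and $1\wedge(r-1)\le2(r-1)/r\le4q$. Multiplying, $\psi(r-1)\le8q\xi^+$.

If $1-r>2d$, then (3.3) gives $1-r\le d+p$ and $1-r\le d+\xi^-$. Hence $1-r\le2p$ and $1-r\le2(1\wedge\xi^-)$, so $\psi(r-1)\le4p(1\wedge\xi^-)$.

The lemma follows with $\zeta(z)=8q\xi^++4p(1\wedge\xi^-)$. ∎

For an interval $B\subset[0,H)$ put

$$\kappa_B(t)=\frac1t\int_Bp_t(z-t)p_t(z)dz,\qquad\kappa(t)=\kappa_{[0,H)}(t).$$

Since $\kappa(t)\le H/t$, only small $t$ matter in (1.6).

**Lemma 4** If $0<c\le H$ and $P(Z\ge c)>0$, in particular if $0<c<H$, then

$$\lim_{t\downarrow0}\kappa_{[0,c)}(t)=0.\tag{3.4}$$

Moreover, (1.6) holds in each of the following cases.

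(i) $X$ is bounded and has an atom at its upper endpoint.

(ii) In a left neighborhood of its upper endpoint, finite or not, $F$ is absolutely continuous with density $f$, and $f(x)S^{-1-\alpha}(x)\int_x^\infty S^\alpha(y)dy$ is bounded.

(iii) $X$ is integer valued and unbounded, and $\limsup_kS(k+1)/S(k)<1$.

**Proof** Let $Z'$ be an independent copy of $Z$. For $z<c$,

$$p_t(z-t)p_t(z)\le\frac{P(z-t<Z'\le z<Z\le z+t)}{P(Z\ge c)^2}.$$

Integration gives $\kappa_{[0,c)}(t)\le P(0<Z-Z'<2t)/P(Z\ge c)^2\to0$. This proves (3.4). Taking $c=H$ proves (i).

In case (ii), let $b$ be the bound. The hazard rate of $Z$ is at most $b/(H-z)$ on some $[z_0,H)$. Fix $c\in(z_0,H)$ and $t<c-z_0$. For $c\le z<H-2t$, both $p_t(z-t)$ and $p_t(z)$ are at most $bt/(H-z-t)$. Thus $\kappa_{[c,H)}(t)\le2+b^2$, and (3.4) handles $[0,c)$.

In case (iii), the integrand vanishes on $[G(k),G(k+1))$ unless the length $S^\alpha(k)$ of this interval is less than $2t$. These lengths eventually decrease geometrically, so those below $2t$ have sum $O(t)$. ∎

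For the continuous families listed after (1.6), the expression in (ii) has a finite limit by l'Hôpital's rule. The two discrete families satisfy (iii).

**Example** Let $w_k=4^{-2^i}$ for $2^{i-1}\le k<2^i$, $i\ge1$. Put $x_1=0$, $x_{k+1}=x_k+2^{\alpha k}w_k$ and $P(X=x_k)=2^{-k}$. Since $w_k\le4^{-k}$, both $X$ and $Y$ are bounded and (1.1) holds.

The interval $[G(x_k),G(x_{k+1}))$ has length $w_k$. For $t=w_k$, both $p_t(z-t)$ and $p_t(z)$ are at least $1/2$ on it. Hence $\kappa(4^{-2^i})\ge2^{i-3}$, and (1.6) fails.

## 4 The proof of Theorem 2

Take $\theta=1$ if (a) is assumed and $\theta=\alpha$ if (b) is assumed. In either case, by (2.1),

$$\Lambda_n(h):=a_n\int h\,(r_n^\theta-1)$$

converges in distribution for every bounded Borel $h$. By (2.3), all assertions follow once $R_n\to0$ in probability.

For an interval $B\subset[0,H)$, put $R_n(B)=a_n\int_B\psi(r_n-1)dz$. Given $s>0$, use the intervals $\Delta_k$ of Lemma 3 with $t=s/a_n$. Let $\mathcal K$ be the finite set of $k$ for which $\Delta_{k-1}$ or $\Delta_{k+1}$ meets $B$. Since $r_n=1$ outside $[0,H)$,

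$$\Sigma_n:=\sum_{k\in\mathcal K}\Lambda_n^2\big(I_{\Delta_k\cap[0,H)}\big)=s^2\sum_{k\in\mathcal K}(\rho_k^\theta-1)^2.$$

On $\{\Sigma_n\le s^2\}$, every $\rho_k^\theta$ with $k\in\mathcal K$ lies in $[0,2]$. On that interval $v\mapsto v^{1/\theta}$ is Lipschitz with constant at most $2^{1/\alpha}/\alpha$. Lemma 3 therefore gives, on this event,

$$R_n(B)\le8s\sum_{k\in\mathcal K}(\rho_k-1)^2+a_n\int_B\zeta\,dz\le\frac{C\Sigma_n}s+a_n\int_B\zeta\,dz,$$

where $C$ depends only on $\alpha$. The last term has expectation at most $32s\,\kappa_B(2s/a_n)$. Consequently, for $0<y\le s$,

$$\|R_n(B)\|_0\le P\{\Sigma_n>y^2\}+\frac{Cy^2}s+32s\,\kappa_B(2s/a_n).\tag{4.1}$$

We use (4.1) with a small $s$ in the tail and a large $s$ elsewhere. Fix $\varepsilon\in(0,1)$. By (3.2) and Markov's inequality, there is $c'\in(0,H)$ such that for all large $n$,

$$\sup_{|h|\le I_{[c',H)}}P\{|\Lambda_n(h)|>\varepsilon/2\}\le\varepsilon/6.$$

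Fix $c\in(c',H)$ and take $B=[c,H)$, $s=y=\varepsilon$. For large $n$, every $\Delta_k$ with $k\in\mathcal K$ lies in $[c',\infty)$. Lemma 1 then gives $P\{\Sigma_n>\varepsilon^2\}\le\varepsilon$, and so

$$\limsup_n\|R_n([c,H))\|_0\le(1+C+32\kappa^*)\varepsilon.\tag{4.2}$$

Next take $B=[0,c)$. By (3.1) and Lemma 1, there is $y$ such that $P\{\Sigma_n>y^2\}\le\varepsilon$ for all $n$ and all $s$. Choose $s=y\vee(y^2/\varepsilon)$. The last term of (4.1) tends to 0 by (3.4), whence

$$\limsup_n\|R_n([0,c))\|_0\le(1+C)\varepsilon.\tag{4.3}$$

By (2.2), $R_n\le R_n([0,c))+R_n([c,H))$. Since $\varepsilon$ is arbitrary, (4.2) and (4.3) prove Theorem 2.

**Proof of the Corollary** It is enough to show, with $a_n=\sqrt n$ and $|h|\le1$, that

$$L_n(h)\xrightarrow{d}N\Big(0,\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0^h,Y_k^h)\Big).\tag{4.4}$$

(i) By Newman [15], a stationary associated sequence with finite variance and summable covariances satisfies the central limit theorem, with variance the sum of the covariances. The covariances of $I_{\{X_0>x\}}$ and $I_{\{X_k>x'\}}$ are nonnegative. Fubini's theorem thus gives

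$$|\operatorname{Cov}(Y_0^g,Y_k^h)|\le\operatorname{Cov}(Y_0,Y_k)\qquad(|g|,|h|\le1).$$

If $h\ge0$, the $Y_i^h$ are associated, and (4.4) follows.

For general $h$, the pairs $(L_n(h^+),L_n(h^-))$ are tight. Any subsequential limit has normal marginals, so its moment generating function is finite and analytic on $\mathbb R^2$. On the positive quadrant, this function agrees with that of the centered normal law having the limiting covariance matrix. The two therefore agree everywhere, which gives (4.4).

(ii) By Wu [16], a square integrable causal function $\xi_i$ of an i.i.d. sequence satisfies the same central limit theorem if $\sum_k\|\xi_k-\xi_k^*\|_2<\infty$. This applies because $|Y_k^h-(Y_k^h)^*|\le|Y_k-Y_k^*|$. ∎

## 5 The proof of Theorem 3

We first use stratified sampling to perturb $F$ at random, so that linear functionals change much less than the premium does. We then superpose such perturbations on different time scales. Superposition is a familiar way to build stationary counterexamples; compare Herrndorf [17].

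**Lemma 5** If (1.6) fails, then for every $N>0$ there are numbers $\beta,\sigma>0$ with $\beta\ge N\sigma$, and a random probability measure $\pi$ on $(0,1)$ whose mean is Lebesgue measure, with the following properties. The process

$$\eta(z):=\frac{\pi((0,V(z)))}{V(z)}-1,\qquad0\le z<H,$$

satisfies $|\eta|\le1$ and

$$E\int\eta^2=\beta,\qquad\operatorname{Var}\int\eta^2\le\sigma^2,\qquad E\Big(\int h\eta\Big)^2\le\sigma^2\quad(|h|\le1).\tag{5.1}$$

**Proof** Fix $t>0$ and $l,m\in\{0,1,2\}$. Cut $[0,1]$ at the points

$$V((3k+l)t),\ k\in\mathbb Z,\qquad\text{and}\qquad2^{-k-m/3},\ k\ge0.$$

These include 0 and 1 and accumulate only at 0. Each resulting open interval $J=(v_-,v_+)$ has $v_+\le2v_-$. Choose independent points $U_J$, uniform on $J$, and put $\pi=\sum_J|J|\delta_{U_J}$. Its mean is Lebesgue measure.

If $v=V(z)$ is a cut point, then $\eta(z)=0$. If $v\in J$, then $\pi((0,v))=v_-+|J|I_{\{U_J<v\}}$. In that case $\eta(z)$ depends only on $U_J$, is centered, and satisfies

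$$|\eta(z)|\le1,\qquad E\eta^2(z)=\frac{(v-v_-)(v_+-v)}{v^2}.\tag{5.2}$$

The interval $B_J=\{z:V(z)\in J\}$ contains no point $(3k+l)t$, so its length is at most $3t$. Hence both $(\int_{B_J}h\eta)^2$ and $(\int_{B_J}\eta^2)^2$ are at most $3t\int_{B_J}\eta^2$. Independence over $J$ gives (5.1), with $\beta=E\int\eta^2$ and $\sigma^2=3t\beta$.

Now fix $z$ such that $p=p_t(z)$ and $q=p_t(z-t)$ are positive, and let $v=V(z)$. For some $l$, no point $(3k+l)t$ lies in $(z-t,z+t)$. For some $m$, no point $2^{-k-m/3}$ lies in $(2^{-1/3}v,2^{1/3}v)$. For this pair there is no cut point in

$$\big((1-p/5)v,\ (1+q/5)v\big),$$

so (5.2) gives $E\eta^2(z)\ge pq/25$.

Summing over the nine pairs and integrating in $z$, we find a pair with $\beta\ge t\kappa(t)/225$. For that pair, $\beta/\sigma\ge\sqrt{\kappa(t)/675}$. Since $\kappa$ is unbounded, a suitable $t$ completes the proof. ∎

*The constants.* If $EY^2<\infty$, let $a_n=\sqrt n$. Otherwise let

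$$a_n=\epsilon_n^{-1/2},\qquad\epsilon_n=\int\big(2\wedge(nV)^{-1/2}\big).$$

Here $\epsilon_n\downarrow0$ and $\sqrt n\,\epsilon_n$ is nondecreasing. In both cases $a_n\uparrow\infty$ and $a_n^2/n$ is nonincreasing. In the second case also $a_n^2/n\to0$.

For $j\ge1$, apply Lemma 5 with $N=8^j\vee(a_1H)$ to obtain $\pi_j,\beta_j,\sigma_j$. As $\beta_j\le H$, we have $a_1\sigma_j\le1$ and $\sigma_j\le8^{-j}H$. Let $\ell_j$ be the largest integer with $a_{\ell_j}\sigma_j\le1$.

*The sequence.* Take the following mutually independent objects, for $j\ge1$ and $i\in\mathbb Z$: copies $\tilde\pi_{j,i}$ of $\pi_j$, uniform variables $M_{j,i}$ and $W_i$ on $(0,1)$, and variables $K_i$ with $P(K_i=j)=2^{-j}$.

Put $\pi_{j,i}=\tilde\pi_{j,k}$, where $k$ maximizes $M_{j,k}$ over the window $i-\ell_j<k\le i$. Let $U_i$ be the $W_i$-quantile of $\pi_{K_i,i}$, and set $X_i=F^\leftarrow(1-U_i)$. Each $U_i$ is uniform, so $X_i$ has d.f. $F$. The sequence is a fixed measurable function of the shifts of an i.i.d. sequence, and is therefore stationary and ergodic.

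Let $\mathcal E$ be the $\sigma$-field generated by all $\tilde\pi_{j,i}$ and $M_{j,i}$. Let $\eta_{j,i}$ be the process of Lemma 5 built from $\pi_{j,i}$, and put $\bar\eta_{j,n}=n^{-1}\sum_{i=1}^n\eta_{j,i}$. Given $\mathcal E$, the $X_i$ are independent, and

$$r_n-1=\sum_{j\ge1}2^{-j}\bar\eta_{j,n}+e_n,\qquad e_n:=r_n-E(r_n\mid\mathcal E).\tag{5.3}$$

The measures $\pi_{j,i}$ and $\pi_{j,i'}$ are independent when $|i-i'|\ge\ell_j$. For nonrandom $|h|\le1$, (5.1) therefore gives

$$E\Big(a_n\int h\bar\eta_{j,n}\Big)^2\le a_n^2\sigma_j^2\Big(1\wedge\frac{2\ell_j}n\Big)\le2.\tag{5.4}$$

The last inequality uses monotonicity of $a_n$ when $n\le\ell_j$, and of $a_n^2/n$ when $n>\ell_j$.

Conditional independence gives two further bounds, valid even for $\mathcal E$-measurable random $h$ with $|h|\le1$:

$$E\Big(\alpha\int he_n\Big)^2\le\frac{EY^2}n,\qquad E\Big|\int he_n\Big|\le\epsilon_n.\tag{5.5}$$

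The first holds because $\alpha\int he_n=n^{-1}\sum_i[Y_i^h-E(Y_i^h\mid\mathcal E)]$ and $|Y_i^h|\le Y_i$. The second follows from $E|e_n(z)|\le2$ and $Ee_n^2(z)\le1/(nV(z))$.

*Verification of (a).* Fix $|h|\le1$. If $EY^2=\infty$, the middle expression in (5.4) tends to 0 for each $j$, and $a_n\epsilon_n\to0$. Then (5.3)–(5.5) give $L_n(h)\to0$ in probability.

If $EY^2<\infty$, put $\xi_{j,i}=(Y_i^h-EY_i^h)I_{\{K_i=j\}}$. These variables are centered, and $E\xi_{j,i}^2\le2^{-j}EY^2$. Variables with different $j$ are orthogonal: their product is zero at equal times, and they are independent at different times. For $i\ne i'$,

$$E\xi_{j,i}\xi_{j,i'}=4^{-j}\alpha^2E\Big[\int h\eta_{j,i}\int h\eta_{j,i'}\Big].$$

This is at most $4^{-j}\sigma_j^2$ in absolute value and vanishes for $|i-i'|\ge\ell_j$. Since $\ell_j\sigma_j^2\le1$,

$$\sup_n\frac1nE\Big(\sum_{i=1}^n\sum_{j>m}\xi_{j,i}\Big)^2\le2^{-m}(EY^2+2),\qquad m\ge0.\tag{5.6}$$

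For fixed $m$, the sequence $\sum_{j\le m}\xi_{j,i}$ is stationary, square integrable and finitely dependent. It thus satisfies the central limit theorem, for instance by [13]. By orthogonality and (5.6), the limiting variances increase to a finite limit as $m\to\infty$. Using (5.6) once more, $L_n(h)$ converges to a centered normal law.

*Divergence of the remainder.* Take $n=n_j=\lceil\ell_j/j\rceil$. By the definition of $\ell_j$,

$$a_n\ge a_{\ell_j+1}\sqrt{\frac n{\ell_j+1}}\ge\frac1{\sigma_j\sqrt{2j}}.\tag{5.7}$$

In particular $n_j\to\infty$.

The event $\Omega_j=\{\pi_{j,1}=\dots=\pi_{j,n}\}$ occurs whenever the largest $M_{j,k}$ in the union of the $n$ windows lies in their intersection. Hence

$$P(\Omega_j)\ge\frac{\ell_j-n+1}{\ell_j+n-1}\to1.$$

Write $\eta=\eta_{j,1}$ and $g=e_n+\sum_{k\ne j}2^{-k}\bar\eta_{k,n}$. On $\Omega_j$ we have $r_n-1=2^{-j}\eta+g$. The inequality $\psi(y)\ge uy-u^2/4$ holds for all real $y$ and $|u|\le1$. Apply it with $u=2^{-j}\eta(z)$ and use (2.2). On $\Omega_j$ this gives

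$$\frac{R_n}{c_\alpha}\ge\frac34\,4^{-j}a_n\int\eta^2+2^{-j}a_n\int\eta g.\tag{5.8}$$

The process $\eta$ is $\mathcal E$-measurable, bounded by 1, and independent of $\bar\eta_{k,n}$ for $k\ne j$. By (5.4) and (5.5), $E|a_n\int\eta g|$ is bounded uniformly in $j$. So the second term in (5.8) tends to 0 in probability.

By (5.1) and Chebyshev's inequality, $\beta_j^{-1}\int\eta^2\to1$ in probability. By (5.7),

$$4^{-j}a_n\beta_j\ge\frac{2^j}{\sqrt{2j}}\to\infty.$$

Therefore $R_{n_j}\to\infty$ in probability. The sequences in (1.5) equal $L_n(1)-R_n$ and $L_n(1-h_0)-R_n$, and their linear parts converge in distribution. Both thus tend to $-\infty$ in probability along $\{n_j\}$, which proves Theorem 3.

## References

[1] Wang S. Insurance pricing and increased limits ratemaking by proportional hazards transforms. Insurance: Mathematics and Economics 1995(17):43-54

[2] Wang S. An actuarial index of the right-tail risk. North American Actuarial Journal 1998(2):88-101

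[3] Cheng S, Wang X and Yang J. On a kind of integrals of empirical processes concerning insurance risk. School of Mathematical Sciences, Peking University.

[4] Jones B L and Zitikis R. Empirical estimation of risk measures and related quantities. North American Actuarial Journal 2003(7):44-54

[5] Mason D M and Shorack G R. Necessary and sufficient conditions for asymptotic normality of L-statistics. Annals of Probability 1992(20):1779-1804

[6] Belomestny D and Krätschmer V. Central limit theorems for law-invariant coherent risk measures. Journal of Applied Probability 2012(49):1-21

[7] Beutner E and Zähle H. A modified functional delta method and its application to the estimation of risk functionals. Journal of Multivariate Analysis 2010(101):2452-2463

[8] Krätschmer V, Schied A and Zähle H. Quasi-Hadamard differentiability of general risk functionals and its application. arXiv:1401.3167

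[9] Kaji T. Asymptotic theory of L-statistics and integrable empirical processes. arXiv:1910.07572

[10] Dedecker J and Merlevède F. Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary α-dependent sequences. arXiv:1503.00113

[11] Dedecker J and Merlevède F. Central limit theorem and almost sure results for the empirical estimator of superquantiles/CVaR in the stationary case. hal-03214790

[12] Wei Y and Zitikis R. Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880

[13] Doukhan P, Massart P and Rio E. The functional central limit theorem for strongly mixing processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 1994(30):63-82

[14] Kahane J-P. Some Random Series of Functions, 2nd ed. Cambridge University Press 1985, Cambridge.

[15] Newman C M. Normal fluctuations and the FKG inequalities. Communications in Mathematical Physics 1980(74):119-128

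[16] Wu W B. Nonlinear system theory: another look at dependence. Proceedings of the National Academy of Sciences USA 2005(102):14150-14154

[17] Herrndorf N. Stationary strongly mixing sequences not satisfying the central limit theorem. Annals of Probability 1983(11):809-813
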